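\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{natbib}
\usepackage{times}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{theorem}{Theorem}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bnu}{\boldsymbol{\nu}}

\title{A Short Derivation of Polynomial Embeddings\\ in Kernel Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

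\begin{abstract}
Kernel discriminant analysis separates two classes by the nonlinear score
whose between-class variation is largest relative to its within-class
variation. Kim, Lee and Liang showed that, for a polynomial kernel, the
population score is a polynomial whose coefficients solve an eigen-equation
in the class moments. We give a short, self-contained proof. The eigenvalue
problem for the covariance operators, the eigen-equation for the moments, and
the first-order condition for the ratio each say that one and the same linear
functional is zero. This settles the homogeneous and inhomogeneous kernels
together, in every dimension, without expanding the operators or inverting a
matrix. It also shows exactly when an optimal discriminant exists.
\end{abstract}

\section{Introduction}

Many linear procedures in multivariate statistics acquire a nonlinear version
when dot products are replaced by a kernel. For the linear discriminant
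analysis (LDA) of \citet{fisher}, the result is kernel discriminant analysis
(KDA), developed by \citet{mika}, \citet{roth} and \citet{baudat}. A fitted
kernel discriminant has one coefficient for each observation, so its formula
says little about which differences between the classes it uses.

This paper concerns the population description of KDA given by \citet{kim}.
They define the discriminant through an eigenvalue problem for two integral
operators. Their main result, stated as Theorem~3.1 for the homogeneous
polynomial kernel and Theorem~3.2 for the inhomogeneous one, is that the
optimal discriminant is a polynomial whose coefficient vector $\bnu$ satisfies
$\bD\bD^T\bnu=\lambda\bW\bnu$ with $\lambda>0$. Here $\bD$ lists the
differences between the class moments, and $\bW$ is the pooled covariance
matrix of the monomials.

Two routes to this result are known to us, both from that paper. The first
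expands each operator as a double sum over monomials, integrates term by term,
regroups and compares coefficients, and then identifies the leading solution
for invertible $\bW$. It is carried out in the plane and extended in two
further stages. The second, indicated in a remark, applies LDA to monomials
scaled by square roots of multinomial coefficients. This is shorter to
describe, but it takes the solution of LDA as given, and its agreement with
the operator problem is asserted rather than written out.

How much of this computation is needed? Both operators act on a coefficient
function only through the discriminant $f$ that it produces. Once $f$ and
$\lambda$ are fixed, the two sides of the operator equation differ by a
linear functional evaluated at $K(\bx,\cdot)$. The two sides of the matrix
equation differ by the same functional evaluated at the monomials. The
equivalence of the equations is then a single identity, \eqref{eq:key} below.
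Up to a positive factor, the functional is also the derivative of the ratio
being maximized, so we need no result from LDA.

The tools are standard. Describing means and covariances by their action on
test functions is usual in the theory of kernel covariance operators. The
closest formulation is that of \citet{harchaoui}, who use it for the Fisher
ratio with bounded kernels. Bounding such a ratio by the Cauchy--Schwarz
inequality is classical \citep{rao}, and \citet{tsang} does so for polynomial
detectors. The orthogonality argument in Section~\ref{sec:max} is a
finite-dimensional form of the usual description of the range of a kernel
integral operator \citep[Chapter~4]{steinwart}. Our contribution is the short
proof assembled from these ideas.

Section~\ref{sec:prelim} sets up the population problem, and
Section~\ref{sec:main} contains the proof. Section~\ref{sec:examples} works
out one regular and two singular examples, and Section~\ref{sec:disc} closes
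with some remarks.

\section{Preliminaries}\label{sec:prelim}

We fix notation for the kernels in Section~\ref{sec:kernel} and recall the
definitions of \citet{kim} in Section~\ref{sec:pop}.

\subsection{Polynomial Kernels}\label{sec:kernel}

For a multi-index $\bj=(j_1,\ldots,j_p)$, write $|\bj|=j_1+\cdots+j_p$ and
$m_\bj(\bx)=\bx^\bj=x_1^{j_1}\cdots x_p^{j_p}$. Given $d\ge1$, let $K$ be
either of the following kernels on $\RR^p$, with its index set $J$:
\begin{itemize}
\item Homogeneous: $K_d(\bx,\bu)=(\bx^T\bu)^d$, with $J=\{\bj:|\bj|=d\}$.
\item Inhomogeneous: $\tilde K_d(\bx,\bu)=(1+\bx^T\bu)^d$, with
$J=\{\bj:|\bj|\le d\}$.
\end{itemize}
Multiplying out the power gives
\begin{equation}\label{eq:kernel}
K_\bx:=K(\bx,\cdot)=\sum_{\bj\in J}c_\bj\,\bx^\bj\,m_\bj
\qquad\text{with all } c_\bj>0.
\end{equation}
We will not need the values of the $c_\bj$. Let $V$ be the span of the
monomials $m_\bj$, $\bj\in J$.

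\subsection{Kernel Discriminant Analysis for a Population}\label{sec:pop}

Let the classes have distributions $\PP_1,\PP_2$ and proportions
$\pi_1,\pi_2>0$, and put $\PP=\pi_1\PP_1+\pi_2\PP_2$. Like \citet{kim}, we
assume that the monomials $m_\bj$, $\bj\in J$, have finite means and
covariances in each class. For $g,h\in L^2(\PP)$, set
\[
\delta(g)=\EE_1[g(\bX)]-\EE_2[g(\bX)],\qquad
w(g,h)=\sum_{l=1}^2\pi_l\Cov_l[g(\bX),h(\bX)].
\]
The functional $\delta$ is linear, and $w$ is a positive semi-definite
symmetric bilinear form. Neither changes when an argument is shifted by a
constant or altered on a $\PP$-null set. The moment differences and pooled
covariances are
\[
\bD=\big(\delta(m_\bj)\big),\qquad \bW=\big[w(m_\bi,m_\bj)\big],
\qquad \bi,\bj\in J\setminus\{\zero\}.
\]

A \emph{coefficient function} is any $\alpha$ for which $m_\bj\alpha$ is
$\PP$-integrable for all $\bj\in J$; every $\alpha\in L^2(\PP)$ qualifies. Its
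\emph{discriminant} is
\[
f_\alpha(\bx)=\int K(\bx,\bu)\,\alpha(\bu)\,d\PP(\bu).
\]
The between-class and within-class operators are defined by
\[
\Bcal\alpha(\bx)=\int\delta(K_\bx)\,\delta(K_\bu)\,\alpha(\bu)\,d\PP(\bu),
\qquad
\Wcal\alpha(\bx)=\int w(K_\bx,K_\bu)\,\alpha(\bu)\,d\PP(\bu),
\]
and the population eigenvalue problem is
\begin{equation}\label{eq:operator}
\Bcal\alpha(\bx)=\lambda\,\Wcal\alpha(\bx)\qquad\text{for all }\bx\in\RR^p.
\end{equation}
The ratio of between-class to within-class variation is
$R(g)=\delta(g)^2/w(g,g)$, defined when $w(g,g)>0$. We call a discriminant
\emph{optimal} if it maximizes $R$ among the discriminants for which $R$ is
defined.

\section{Kernel Discriminant Analysis with a Linear Functional}\label{sec:main}

Section~\ref{sec:poly} proves the result for both polynomial kernels.
Section~\ref{sec:gauss} notes that its first step also covers finite
approximations of the Gaussian kernel.

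\subsection{Polynomial Discriminant}\label{sec:poly}

We first derive the eigen-equation from \eqref{eq:operator}. We then show that
it characterizes the optimal discriminants, so that the result holds whether
the population discriminant is defined by \eqref{eq:operator} or by
maximization.

\subsubsection{The Eigen-Equation}\label{sec:eigen}

Fix a coefficient function $\alpha$ and a real number $\lambda$. The
discriminant $f=f_\alpha=\int K_\bu\,\alpha(\bu)\,d\PP(\bu)$ is an integral of
vectors in the finite-dimensional space $V$. Hence
$f=\sum_{\bj\in J}\nu_\bj m_\bj$ for some numbers $\nu_\bj$, and linear
functionals on $V$ pass through the integral. In particular,
$\Bcal\alpha(\bx)=\delta(K_\bx)\delta(f)$ and $\Wcal\alpha(\bx)=w(K_\bx,f)$.
Define the linear functional
\[
L(g)=\delta(g)\,\delta(f)-\lambda\,w(g,f),\qquad g\in V.
\]
Then, by \eqref{eq:kernel},
\begin{equation}\label{eq:key}
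\Bcal\alpha(\bx)-\lambda\,\Wcal\alpha(\bx)=L(K_\bx)
=\sum_{\bj\in J}c_\bj\,L(m_\bj)\,\bx^\bj .
\end{equation}
So \eqref{eq:operator} holds if and only if every $L(m_\bj)$ is zero, that is,
$L=0$. Put $\bnu=(\nu_\bj)_{\bj\ne\zero}$. Constants contribute nothing to
$\delta$ or $w$, so the condition for $\bj=\zero$ is automatic, and for
$\bj\neq\zero$ the number $L(m_\bj)$ is the $\bj$th entry of
$\bD\bD^T\bnu-\lambda\bW\bnu$. Thus \eqref{eq:operator} is equivalent to
\begin{equation}\label{eq:matrix}
\bD\bD^T\bnu=\lambda\bW\bnu .
\end{equation}

\subsubsection{Optimality}\label{sec:max}

Let $w(f,f)>0$, and suppose that $L=0$ with $\lambda>0$. From $L(f)=0$ we get
$\delta(f)^2=\lambda w(f,f)>0$. For $g\in V$, the equation $L(g)=0$ and the
Cauchy--Schwarz inequality give
\[
\delta(g)^2=\frac{\lambda^2\,w(g,f)^2}{\delta(f)^2}
=\lambda\,\frac{w(g,f)^2}{w(f,f)}\le\lambda\,w(g,g).
\]
Hence $f$ is optimal, with $R(f)=\lambda$.

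For the converse, we check that there are enough discriminants:
\begin{equation}\label{eq:onto}
\text{each $g\in V$ equals $f_\beta+b$ almost surely, with $b\in\RR$ and
$\beta\in L^2(\PP)$ of mean zero.}
\end{equation}
These functions $f_\beta+b$ form a subspace $U$ of the finite-dimensional
space $V+\RR$, viewed in $L^2(\PP)$. If $h\in V+\RR$ is orthogonal to $U$,
then $h$ has mean zero, so $f_h\in U$ and
\[
0=\langle h,f_h\rangle=\sum_{\bj\in J}c_\bj\,\langle h,m_\bj\rangle^2 .
\]
Thus $h$ is orthogonal to all of $V+\RR$, including itself. This proves
\eqref{eq:onto}.

Now let $f$ be optimal, and take $\lambda=R(f)$. For $g\in V$, the ratio
$R(f+tg)$ is defined for small $|t|$ and equals $R(f_{\alpha+t\beta})$ by
\eqref{eq:onto}. It is therefore largest at $t=0$, and
\[
0=\frac{d}{dt}R(f+tg)\Big|_{t=0}=\frac{2L(g)}{w(f,f)} .
\]
So $L=0$. If $\lambda=0$, then $\delta(f+tg)=0$ for every $g\in V$ and all
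small $|t|$, which forces $\bD=\zero$.

We have proved the following statement, which contains Theorems~3.1 and~3.2
of \citet{kim}.

\begin{theorem}\label{thm:main}
Let $K$ be $K_d$ or $\tilde K_d$ on $\RR^p$, and let the monomials $\bX^\bj$,
$\bj\in J$, have finite means and covariances in both classes. For any
coefficient function $\alpha$, the discriminant $f=f_\alpha$ has the following
properties.
\begin{itemize}
\item[(i)] It is a polynomial, with
\[
f(\bx)=\sum_{|\bj|=d}\nu_\bj\bx^\bj\ \text{ for }K_d,\qquad
f(\bx)=\nu_\zero+\sum_{1\le|\bj|\le d}\nu_\bj\bx^\bj\ \text{ for }\tilde K_d.
\]
The constant $\nu_\zero$ has no effect on the ratio and may be dropped.
\item[(ii)] For every real $\lambda$, the operator equation
\eqref{eq:operator} holds if and only if $\bD\bD^T\bnu=\lambda\bW\bnu$.
\item[(iii)] Let $\bD\ne\zero$ and $w(f,f)>0$. Then $f$ is optimal if and only
if these equations hold with some $\lambda>0$. In that case $\lambda$ is the
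maximal ratio.
\end{itemize}
\end{theorem}

The two conditions in (iii) are implicit in the original statements. The ratio
is defined only when $w(f,f)>0$, and if $\bD=\zero$, then no such $f$
satisfies \eqref{eq:matrix} with $\lambda>0$.

\subsubsection{Existence}

\citet{kim} take $\bnu=\bW^{-1}\bD$ and do not discuss whether a coefficient
function produces this vector. We can settle this with no further tools, for
singular $\bW$ as well.

Suppose that $\zero\ne\bD=\bW\ba$. Apply \eqref{eq:onto} to
$\sum_{\bj\ne\zero}a_\bj m_\bj$ and put $f=f_\beta$. Then $w(g,f)=\delta(g)$
for every monomial $g$ in $V$, and so for every $g\in V$. Since $\delta$ is
not zero on $V$, the Cauchy--Schwarz inequality gives $w(f,f)>0$. Hence $L=0$
with $\lambda=\delta(f)=w(f,f)>0$, and $f$ is optimal. It has no constant
term, because $\beta$ has mean zero. Conversely, if $\bD\ne\zero$ and $f$ is
optimal, then $\bD^T\bnu=\delta(f)\ne0$, and \eqref{eq:matrix} gives
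$\bD=\lambda\bW\bnu/(\bD^T\bnu)$. We record the conclusion.

\begin{theorem}\label{thm:exist}
In the setting of Theorem~\ref{thm:main}, let $\bD\ne\zero$.
\begin{itemize}
\item[(i)] An optimal discriminant exists if and only if $\bD=\bW\ba$ for some
$\ba$. The maximal ratio is then $\bD^T\ba$, and a discriminant with no
constant term attains it.
\item[(ii)] If $\bW$ is invertible, the coefficient vectors $\bnu$ of the
optimal discriminants are exactly the nonzero multiples of $\bW^{-1}\bD$.
\end{itemize}
\end{theorem}

If $\bD$ lies outside the range of the symmetric matrix $\bW$, some null
vector of $\bW$ is not orthogonal to $\bD$. The corresponding polynomial is
almost surely constant in each class, with two different values. It separates
the classes perfectly, and no finite eigenvalue describes it.

\subsection{Approximate Gaussian Discriminant}\label{sec:gauss}

The argument of Section~\ref{sec:eigen} applies to any finite sum
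$K_\bx=\sum_j q_j(\bx)\psi_j$, symmetric or not, in which the $q_j$ are
linearly independent and $\psi_j\in L^2(\PP)$. Assume that each $q_j\alpha$ is
integrable, and let
$f=\int K_\bu\,\alpha(\bu)\,d\PP(\bu)=\sum_j\nu_j\psi_j$. The right side of
\eqref{eq:key} becomes $\sum_jL(\psi_j)q_j(\bx)$. So \eqref{eq:operator} is
again equivalent to \eqref{eq:matrix}, with $\bD$ and $\bW$ formed from the
$\psi_j$.

This yields both finite eigen-equations that \citet{kim} derive for the
Gaussian kernel of bandwidth $\omega$. In their truncated Hermite expansion,
$\psi_\bj=m_\bj$ for $|\bj|\le N$, and $q_\bj(\bx)$ is
$\exp(-\|\bx\|^2/2\omega^2)$ times a polynomial whose only term of top degree
is a nonzero multiple of $\bx^\bj$. These $q_\bj$ are independent. In the
approximation by the random Fourier features of \citet{rahimi}, the $\psi_j$
are $\cos(\bz_i^T\bx)$ and $\sin(\bz_i^T\bx)$ for independent Gaussian vectors
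$\bz_1,\ldots,\bz_D$, and $q_j=\psi_j/D$. These are linearly independent when
the $2D$ vectors $\pm\bz_i$ are distinct, which happens with probability one.
We make no claim about the limits as $N$ or $D$ grows.

\section{Numerical Examples}\label{sec:examples}

Three examples in $\RR^2$, each with $\pi_1=\pi_2=1/2$, illustrate the cases
that can occur.

\medskip\noindent{\bf Example 1:}
Let the classes be centered normal with covariances $\mathrm{diag}(2,0.2)$ and
$\mathrm{diag}(0.2,2)$, as in Scenario~2 of \citet{kim}. For $K_2$ and the
monomials $x_1^2,x_1x_2,x_2^2$, we have $\bD=(1.8,0,-1.8)^T$ and
$\bW=\mathrm{diag}(4.04,0.4,4.04)$. The optimal discriminants are the nonzero
multiples of $x_1^2-x_2^2$, as reported there, and $\lambda=162/101$. The
coefficient function $\alpha(\bu)=u_1^2-u_2^2$ produces one of them, namely
$5.66(x_1^2-x_2^2)$. For $K_d$ with $d$ odd, $\bD=\zero$ and the ratio vanishes
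wherever it is defined.

\medskip\noindent{\bf Example 2:}
Let $\bX=(Z,Z)^T$, where $Z$ is $N(1,1)$ in class 1 and $N(0,1)$ in class 2.
For $K_1$, we have $\bD=(1,1)^T$ and the singular matrix $\bW=\bD\bD^T$. Every
$\bnu$ solves \eqref{eq:matrix} with $\lambda=1$, but every discriminant is a
multiple of $x_1+x_2$. The polynomial $x_1$ thus agrees with a discriminant
only almost surely, so this qualification in \eqref{eq:onto} is needed.

\medskip\noindent{\bf Example 3:}
Let the classes be uniform on the circles of radii 1 and 2 about the origin.
For $K_2$, the polynomial $g=x_1^2+x_2^2$ has $w(g,g)=0$ and $\delta(g)=-3$.
This is the case of perfect separation. Since $L(g)=-3\delta(f)$, every
solution of \eqref{eq:operator} has zero between-class variation.

\section{Discussion}\label{sec:disc}

The moment description of polynomial discriminants comes from one equation,
$\delta(g)\delta(f)=\lambda w(g,f)$, and three choices of the test function
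$g$. The functions $K_\bx$ give the operator problem, the monomials give the
matrix problem, and the discriminants give the first-order condition for the
ratio. The three conditions agree because the three families span the same
space, up to functions that $\delta$ and $w$ ignore.

The kernel enters the proof only through $V$ and the positivity of the
weights $c_\bj$. Both theorems therefore hold for any positive weights on the
same monomials, for instance for $(\gamma+\bx^T\bu)^d$ with $\gamma>0$. In
particular, the maximal population ratio does not depend on $\gamma$. The
weights do matter once a penalty on the kernel norm is added to the
within-class variation, as is common with finite samples.

\end{document}
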